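# CONVERGENCE OF THE RESCALING ALGORITHM FOR A CLASS OF INFINITE-DIMENSIONAL LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

We ask whether the abstract rescaling algorithm of Ferris and Philpott can solve linear programs whose feasible sets have infinite dimension. We study problems in which a function from a box or ball into a simplex is chosen subject to finitely many integral constraints. Under two nondegeneracy assumptions, the iterates converge in $L^1$ to the optimal solution, from every continuous interior starting point and for every fixed step fraction in $(0,1)$. For analytic data satisfying two independence conditions, the assumptions hold for almost every right-hand side. This covers semi-discrete optimal transport with quadratic cost and a positive analytic density. For a problem without pointwise upper bounds, we show that the algorithm can fail however short its steps are.

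*Key words:* Infinite-dimensional linear programming, affine scaling, global convergence, optimal transport, discretizations.

## 1. Introduction

Ferris and Philpott [8] formulated the rescaling (or affine scaling) algorithm of Dikin [6], Barnes [2] and Vanderbei et al. [19] for linear programs over a space of functions. They applied it to semi-infinite programs, whose feasible sets have finite dimension. In this paper we ask whether the algorithm works when the feasible set itself is infinite-dimensional.

In its natural setting, the framework of [8] excludes this case. To guarantee that a projection exists, Assumption 4 of [8] requires the kernel of the scaled constraint operator to be complete. But Grothendieck [10] proved that, for a finite measure, a closed subspace of $L^2$ consisting of bounded functions has finite dimension. With bounded functions, such an integral inner product and finitely many free variables, that assumption therefore forces the feasible set to be finite-dimensional. For the problems below the kernel is incomplete, but the projection exists nevertheless.

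Earlier results give little reason to expect convergence. In finite dimensions the method converges for every step fraction under nondegeneracy [19], and for fractions up to $2/3$ without it [14], while it can fail for a fraction near one [12]. On a semi-infinite program, Vanderbei [18] showed that every positive step admits starting points with nonoptimal limits. The limits of interior point methods under refinement of a discretization are studied in [9, 13, 15]. Convergence in function space is known for trust-region and Newton methods that use affine scaling [16, 17], and for path following [20], but these methods have other directions and step controls. We know of no convergence theorem for the unmodified algorithm on an infinite-dimensional feasible set. We prove one (Theorem 1) under Assumptions 1 and 2 below.

Let $S$ be a closed box or ball in $\mathbb R^d$, with Lebesgue measure normalized to total mass one. Let $q\ge2$, and let $c_i:S\to\mathbb R$ and $a_i:S\to\mathbb R^m$, $i=1,\dots,q$, be smooth in a neighbourhood of $S$. Write $\langle v,w\rangle=\int\sum_i v_iw_i$ and $Aw=\int\sum_i a_iw_i$. We consider the following problem over measurable $w:S\to\mathbb R^q$.

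$$
\begin{aligned}
\text{CLP}\qquad&\text{minimize}&&\langle c,w\rangle,\\
&\text{subject to}&&Aw=b,\\
&&&\textstyle\sum_i w_i(s)=1,\quad w(s)\ge0,\quad s\in S.
\end{aligned}
$$

For $\lambda=(\lambda_0,\lambda')\in\mathbb R\times\mathbb R^m$ and $y\in\mathbb R^m$, put

$$
\ell_i^\lambda=\lambda_0c_i-a_i^{\mathrm T}\lambda',\qquad \ell^y=\ell^{(1,y)},\qquad \delta^y=\min_{i\ne j}|\ell_i^y-\ell_j^y| .
$$

For feasible $v$ and $w$ we have

$$
\langle\ell^\lambda,v-w\rangle=\lambda_0\langle c,v-w\rangle, \tag{1}
$$

and the left side is unchanged if one function is subtracted from all the $\ell_i^\lambda$.

For a simplex-valued $w$, let $S_i$ be the essential support of $w_i$. These closed sets cover $S$. We call $\lambda\neq0$ a *multiplier* for $w$ if

$$
\ell_i^\lambda=\ell_j^\lambda\quad\text{on } S_i\cap S_j\quad\text{for all } i,j.
$$

No sign condition is imposed, so nonoptimal points may have multipliers, as nonoptimal vertices do in a finite program. If $w$ has multiplier $(1,y)$, the $S_i$ are disjoint within $\{\delta^y>0\}$. After a change on a null set, $w$ is then a constant unit vector on each connected subset of $\{\delta^y>0\}$.

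The *faces* of $S$ are the relatively open faces of the box, or the interior and boundary of the ball. Given $y$ and $s$, group the indices according to the value of $\ell_i^y(s)$. In each group, subtract one of the functions $\ell_i^y$ from the others. We call $y$ *regular* if, at every $s$, all the resulting differences have linearly independent differentials along the face containing $s$. For $d=1$ this says that ties are simple, occur one at a time, and avoid the endpoints. If $y$ is regular and $(1,y)$ is a multiplier for $w$, define the matrix of surface integrals

$$
J(w,y)=\sum_{i<j}\int_{S_i\cap S_j}\frac{(a_i-a_j)(a_i-a_j)^{\mathrm T}}{\partial_n(\ell_i^y-\ell_j^y)},
$$

where $n$ is the unit normal pointing from $S_i$ into $S_j$.

**Assumption 1.** The quantity $\omega(\varepsilon)=\sup_y\operatorname{meas}\{\delta^y\le\varepsilon\}$ tends to zero with $\varepsilon$.

**Assumption 2.** Whenever a feasible $w$ has a multiplier $\lambda$, we have $\lambda_0\ne0$, the vector $y=\lambda'/\lambda_0$ is regular, and $J(w,y)$ is nonsingular.

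The multipliers for $w$, together with zero, form a linear space. Assumption 2 therefore makes the multiplier of a feasible point unique up to scale.

### The algorithm

**Step 0.** Choose $\alpha\in(0,1)$ and a continuous feasible $w^0$ whose components are everywhere positive. Set $k=0$.

**Step 1.** With $w=w^k$, find the vector $y=y^k$ that minimizes $\int\sum_iw_i^2\sigma_i^2$, where

$$
\sigma_i=\ell_i^y-\frac{\sum_jw_j^2\ell_j^y}{\sum_jw_j^2}.
$$

Denote the resulting $\sigma$ by $\sigma^k$.

**Step 2.** Put $h_k=\alpha/\max_{i,s}w_i^k(s)\sigma_i^k(s)$ and $r_i^k=h_kw_i^k\sigma_i^k$.

**Step 3.** Put $w_i^{k+1}=w_i^k(1-r_i^k)$, increase $k$ by one and go to Step 1.

These steps are well defined. If $\lambda\ne0$, the functions $\ell_i^\lambda$ cannot all coincide, by Assumption 1 when $\lambda_0\neq0$ and by Assumption 2 when $\lambda_0=0$. Hence the quadratic in Step 1 is strictly convex, and $\sigma\not\equiv0$. Moreover,

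$$
\sum_iw_i^2\sigma_i=0,\qquad \int\sum_ia_iw_i^2\sigma_i=0. \tag{2}
$$

So $0<h_k<\infty$, and every iterate is continuous, positive and feasible. By (2), $(w_i\sigma_i)$ is the orthogonal projection of $(w_ic_i)$ onto the kernel of the scaled constraints. Thus this is exactly the algorithm of [8], with step fraction $\alpha$.

Section 2 examines the assumptions and gives examples. Section 3 proves convergence. Throughout, $|\cdot|$ is the sum norm on vectors, $\|\cdot\|_p$ is the $L^p$ norm, and $C$ denotes positive constants independent of $k$.

## 2. Continuous linear programs

### 2.1. Perturbing a multiplier

We first describe how a point with a regular multiplier moves with that multiplier. The construction is the standard isotopy argument for transverse intersections. At an optimal point, $-J$ is the familiar Hessian of the dual function; see [11] for transport problems.

**Lemma 1.** *Let $\bar w$ have multiplier $(1,\bar y)$, with $\bar y$ regular. There are $\varepsilon_0,C>0$ and, for $y$ near $\bar y$, functions $p^y$ with multiplier $(1,y)$, such that $p^{\bar y}=\bar w$ and:*

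(i) *$\operatorname{meas}\{\delta^y\le\varepsilon\}\le C\varepsilon$ for all $\varepsilon>0$;*

(ii) *for $0<\varepsilon<\varepsilon_0$, each point of $\{\delta^y>\varepsilon\}$ can be joined by a path in that set to a point where $\delta^y\ge\varepsilon_0$;*

(iii) *$p^y=\bar w$ wherever $\delta^{\bar y}>C|y-\bar y|$, and $|\langle\ell^y,p^y-\bar w\rangle|\le C|y-\bar y|^2$;*

(iv) *$F(y)=Ap^y$ is smooth, and $DF(\bar y)$ is a positive multiple of $J(\bar w,\bar y)$.*

**Proof.** Fix $s_0\in S$. By regularity, the differences formed at $(s_0,\bar y)$ can be used as some of the coordinates along the face of $s_0$, in a chart of $S$ that depends smoothly on $y$. In this chart each coordinate field $\partial/\partial y_\nu$ is tangent to the faces of $S\times\mathbb R^m$. It also annihilates $\ell_i^y-\ell_j^y$ for every pair tied at $(s_0,\bar y)$.

Cover $S$ by relatively compact subsets of finitely many such charts. Take the charts and $\varepsilon_0$ so small that every other pair differs by more than $3\varepsilon_0$ throughout the chart. Patching by a partition of unity gives fields that annihilate $\ell_i^y-\ell_j^y$ wherever its modulus is less than $3\varepsilon_0$. Integrating over segments from $\bar y$ gives a smooth family of diffeomorphisms $\Theta_y$ of $S$, with $\Theta_{\bar y}$ the identity. They preserve each tie, and for $y$ near $\bar y$,

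$$
\min(\delta^y\circ\Theta_y,\varepsilon_0)=\min(\delta^{\bar y},\varepsilon_0).
$$

Put $p^y=\bar w\circ\Theta_y^{-1}$. This has multiplier $(1,y)$.

It suffices to prove (i) and (ii) at $\bar y$. In a chart, the differences within groups are nonzero linear functions, which gives (i). For (ii), order each group by its values at the given point. Then move along a line in the chart on which all consecutive gaps within groups increase at unit speed. If $\varepsilon_0$ is small, this motion can continue for time $\varepsilon_0$.

For (iii), let $s'=\Theta_y^{-1}s$, so that $|s-s'|=O(|y-\bar y|)$. If $\delta^{\bar y}(s)>C|y-\bar y|$, the segment $[s,s']$ meets no tie, and $p^y(s)=\bar w(s')=\bar w(s)$. The remaining set has measure $O(|y-\bar y|)$. Let $\phi$ equal $\ell_i^{\bar y}$ on the support of $\bar w_i$. This is a continuous selection from finitely many Lipschitz functions on a convex set, so it is Lipschitz. The integrand of $\langle\ell^y,p^y-\bar w\rangle$ is therefore

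$$
\phi(s')-\phi(s)+O(|y-\bar y|)=O(|y-\bar y|),
$$

and (iii) follows.

Smoothness of $F$ follows by changing variables with $\Theta_y$. When $y$ moves with velocity $\dot y$, the interface between $S_i$ and $S_j$ has normal velocity $(a_i-a_j)^{\mathrm T}\dot y/\partial_n(\ell_i^y-\ell_j^y)$. The integrand of $F$ jumps by $a_i-a_j$ across it. This gives (iv). □

### 2.2. Almost every right-hand side is nondegenerate

We use the following facts about the o-minimal structures $\mathbb R_{\rm an}$ and $\mathbb R_{\rm an,exp}$ [7]. Definable sets split into finitely many cells, whose nonempty fibres over the leading coordinates are connected. Definable maps are $C^1$ on the cells of a suitable decomposition and do not raise dimension. A definable subset of $\mathbb R^m$ is null exactly when its dimension is less than $m$, and then its closure is null. We also use the theorem that, if a bounded function of $(y,s)$ is definable in $\mathbb R_{\rm an}$, its integral over $s\in S$ is definable in $\mathbb R_{\rm an,exp}$; see [5] or [4, Theorem 1.3].

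**Proposition 1.** *Suppose that the data are real-analytic near $S$, that $a_1(s),\dots,a_q(s)$ are affinely independent for every $s$, and that no function $\ell_i^y-\ell_j^y$ with $i\ne j$ vanishes identically. Then Assumption 1 holds, and Assumption 2 holds for all $b$ outside a closed null set.*

**Proof.** For fixed $i\neq j$, the functions $\ell_i^y-\ell_j^y$ form a finite-dimensional affine space that does not contain zero. Their supremum norms are therefore bounded away from zero. A nonzero analytic function has a null zero set. By compactness, $\operatorname{meas}\{|f|\le\varepsilon\}\to0$ uniformly for $f$ in the unit sphere of their span. This proves Assumption 1.

Decompose $\{(y,s):\delta^y(s)>0\}$ into cells. Assign an index $i$ to each cell, integrate $a_i$ over its fibre, and sum over the cells. The finitely many assignments give definable maps $F_1,\dots,F_M$ from $\mathbb R^m$ to itself. If $w$ has multiplier $(1,y)$, then $Aw=F_\nu(y)$ for some $\nu$.

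For any grouping of the indices, affine independence makes the vector of differences a submersion in $y$. By the parametric transversality theorem, the definable set of irregular $y$ is null. Enlarge it to a closed definable null set $Z$ such that, off $Z$, the $F_\nu$ are $C^1$ and any two are locally either identical or nowhere equal. For $\bar y\notin Z$, the continuous map $F$ of Lemma 1 then agrees near $\bar y$ with one $F_\nu$. Hence a multiplier with $\lambda_0\ne0$ can violate Assumption 2 only if $b$ lies in some $F_\nu(Z)$, or is a critical value of some $F_\nu$ off $Z$. By Sard's theorem and the facts above, these $b$ form a definable null set.

It remains to treat multipliers $(0,y)$ with $|y|=1$. Write $i\sim j$ if $(a_i-a_j)^{\mathrm T}y\equiv0$. There are finitely many possible relations, so fix one, and let

$$
E=\{a_i(s)-a_j(s):\ i\sim j,\ s\in S\}^{\perp}.
$$

Then $y$ lies in the unit sphere of $E$. The set on which $(a_i-a_j)^{\mathrm T}y\neq0$ for all $i\not\sim j$ has full measure. On each of its connected subsets, a function with multiplier $(0,y)$ is carried by one equivalence class. The projection of $a_i(s)$ onto $E$ depends only on the class of $i$.

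Decomposing into cells as before, we find that the projection of $b$ onto $E$ lies in the image of the unit sphere of $E$ under one of finitely many definable maps. Such images have dimension less than $\dim E$. These $b$ therefore also lie in a definable null set. □

### 2.3. Transport and bounded controls

Let $f$ be a positive probability density, analytic near $S$, and let $z_1,\dots,z_q$ be distinct points. Take $m=q-1$ and

$$
c_i(s)=f(s)\,(s-z_i)^{\mathrm T}(s-z_i),\qquad a_i=fe_i\quad(i<q),\qquad a_q=0,
$$

where the $e_i$ are the unit vectors. Then CLP is the problem of transporting $f$ to masses $b_1,\dots,b_{q-1},1-\sum b_i$ at the points $z_i$. The hypotheses of Proposition 1 hold. When the masses are positive, they themselves give a constant starting point.

For $q=2$, $a_2=0$ and $c_2=0$, CLP has a single function $0\le w_1\le1$ as its variable. This is the form of a linear control problem with a bounded scalar control, a linear cost and a prescribed terminal state. Proposition 1 applies to analytic data if $a_1$ never vanishes and $c_1$ is not a linear combination of its components.

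### 2.4. A problem without upper bounds

The pointwise bounds cannot simply be dropped. On the unit ball of $\mathbb R^d$, put $t=s^{\mathrm T}s$ and consider

$$
\text{minimize}\ \int tx,\qquad\text{subject to}\ \int x=1,\quad x\ge0 .
$$

The infimum is zero. With step fractions $\alpha_k$, the algorithm of [8] takes $x=x^k$ to $x^{k+1}=x(1-r)$, where

$$
y=\frac{\int tx^2}{\int x^2},\qquad r=h_kx(t-y),\qquad h_k=\frac{\alpha_k}{\max x(t-y)} .
$$

**Proposition 2.** *Let $x^0=1$, let $0<\alpha_k\le\frac12$, and put $f_k=\int tx^k$. If $d\le2$, then $f_k\le C/(\alpha_0+\dots+\alpha_{k-1})$. If $d\ge3$, then $f_k\ge1/C$ for all $k$. The constant depends only on $d$.*

**Proof.** Each iterate is a smooth function of $t\in[0,1]$. It is nonincreasing, by induction, since $(x^{k+1})'=x'(1-2r)-h_kx^2$. Also $\operatorname{meas}\{t\le t_0\}=t_0^{d/2}$.

Let $G=\{t\le y/2\}\cup\{t\ge2y\}$. Comparing $[y/2,2y]$ with $[0,y/2]$ and using monotonicity gives

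$$
\int_Gx\ge4^{-d/2},\qquad\int_Gtx\ge4^{-1-d/2}f_k .
$$

Since $\int x^2(t-y)=0$, for fixed $\beta>0$ we have

$$
\int t^\beta(x^k-x^{k+1})=h_k\int x^2(t-y)(t^\beta-y^\beta)\ge\frac{h_k}{C}\int_Gx^2t^{1+\beta}. \tag{3}
$$

Suppose $d\le2$. Monotonicity gives $xt\le xt^{d/2}\le1$, so $h_k\ge\alpha_k$. By (3) with $\beta=1$ and the Cauchy–Schwarz inequality, $f_k-f_{k+1}\ge\alpha_kf_k^2/C$. Hence $1/f_{k+1}\ge1/f_k+\alpha_k/C$.

Suppose $d\ge3$, and take $\beta=\frac14$. Then $t^{-5/4}$ is integrable, and

$$
4^{-d}\le\Big(\int_Gx\Big)^2\le\int_Gx^2t^{5/4}\int t^{-5/4}.
$$

Summing (3) gives $\sum h_k\le C$. Since $1/x^{k+1}-1/x^k=h_k(t-y)/(1-r)\le2h_k$, the iterates are uniformly bounded away from zero, and so is $f_k$. □

This failure is akin to the appearance of singular solutions in Burg entropy problems [3].

## 3. Convergence of the algorithm

We return to CLP and suppose that Assumptions 1 and 2 hold. Put $\Delta_k=\langle c,w^k-w^{k+1}\rangle$. By (1),

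$$
\Delta_k=\langle\sigma^k,w^k-w^{k+1}\rangle=\|r^k\|_2^2/h_k. \tag{4}
$$

The objective is bounded, so $\sum\Delta_k<\infty$. We also have the pointwise bounds

$$
h_kw_i^k\sigma_i^k\le\alpha,\qquad h_k(w_i^k)^2|\sigma_i^k|=|w_i^{k+1}-w_i^k|\le1 . \tag{5}
$$

Let $\lambda^k=h_k(1,y^k)$. Then $\|h_k\sigma^k\|_\infty\le C|\lambda^k|$, and in particular $|\lambda^k|\ge\alpha/C$.

**Lemma 2.** *The series $\sum h_k$ diverges.*

**Proof.** Suppose it converges. By (4) and the Cauchy–Schwarz inequality, $\sum\|r^k\|_1<\infty$. The quantity $-\int\sum_i\log w_i^k$ increases by at most $\|r^k\|_1/(1-\alpha)$ at step $k$, so it is bounded. Hence the measure of $\{\min_iw_i^k<\varepsilon\}$ tends to zero with $\varepsilon$, uniformly in $k$.

The function $\max_{i,j}|\ell_i^\lambda-\ell_j^\lambda|$ is at most $C|\lambda|$. Its integral is a norm in $\lambda$, since the $\ell_i^\lambda$ cannot all coincide when $\lambda\ne0$. For a small fixed $\varepsilon$, its integral over $\{\min_iw_i^k\ge\varepsilon\}$ is therefore at least $|\lambda|/C$. Taking $\lambda=\lambda^k$ gives $\|r^k\|_1\ge\varepsilon|\lambda^k|/C$. This is bounded away from zero, a contradiction. □

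Choose $H_k\to\infty$ with $\sum H_k^2\Delta_k<\infty$. Call step $k$ *short* if $|\lambda^k|\le H_k$, and *long* otherwise. Short steps will be shown to imitate a continuous trajectory. Long steps can occur only near a point with a multiplier, because a continuous iterate must take intermediate values in passing from one vertex of the simplex to another.

Put $\psi_i^k=1/w_i^k$. These reciprocals are the usual variables for the continuous trajectories [1]. They satisfy

$$
\psi_i^{k+1}-\psi_i^k=\frac{h_k\sigma_i^k}{1-r_i^k}=h_k\sigma_i^k+\frac{h_k\sigma_i^kr_i^k}{1-r_i^k}. \tag{6}
$$

At a short step, the last term has $L^1$ norm at most $CH_k\sqrt{h_k\Delta_k}$. Let $I$ be a finite set of short steps, none earlier than $k$, and let $\Lambda=\sum_{n\in I}\lambda^n$. The Cauchy–Schwarz inequality gives

$$
\sum_{n\in I}(\psi_i^{n+1}-\psi_i^n)=\ell_i^\Lambda-\Phi+R_i,\qquad\|R\|_1\le\eta_k\sqrt{\Lambda_0}. \tag{7}
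$$

Here the function $\Phi$ does not depend on $i$, and $\eta_k=C(\sum_{n\ge k}H_n^2\Delta_n)^{1/2}\to0$.

**Lemma 3.** *As $k\to\infty$, we have $\|w^{k+1}-w^k\|_1\to0$. Also $\|w^l-w^k\|_1\to0$, uniformly over those $l>k$ for which steps $k,\dots,l-1$ are all short.*

**Proof.** Suppose $v,\xi\in\mathbb R^q$ satisfy $\sum v_i=0$ and $v_i\xi_i\ge0$ for all $i$. The positive and negative parts of $v$ each have mass $|v|/2$, so

$$
\sum_iv_i\xi_i\ge\tfrac12|v|\min_{i\neq j}|\xi_i-\xi_j| . \tag{8}
$$

If $v$ is a difference of feasible points, then for all $y$ and $\varepsilon>0$,

$$
\|v\|_1\le2\omega(\varepsilon)+\varepsilon^{-1}\int|v|\,\delta^y . \tag{9}
$$

For $v=w^k-w^{k+1}$ and $\xi=\sigma^k$, (4) and (8) give $\int|v|\delta^{y^k}\le2\Delta_k$. The first assertion follows from (9).

For the second, take $v=w^k-w^l$ and $\xi=\psi^l-\psi^k$, so that $\xi_i=v_i/(w_i^kw_i^l)$. Apply (7) with $I=\{k,\dots,l-1\}$. Write $\Lambda=\tau(1,y)$ and $g_k=\sum_{n\ge k}\Delta_n$. By (1),

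$$
\|v\|_2^2\le\langle v,\xi\rangle\le\tau g_k+\eta_k\sqrt\tau .
$$

This suffices when $\tau\le1$. When $\tau>1$, use (8) and $|\xi_i-\xi_j|\ge\tau\delta^y-|R|$ to obtain $\int|v|\delta^y\le2g_k+4\eta_k$. Now apply (9). □

**Lemma 4.** *Every infinite sequence of long steps has a subsequence along which*

$$
h_k\to\infty,\qquad y^k\to\bar y,\qquad\|w^k-\bar w\|_1=O(h_k^{-1/2}),\qquad\|r^k\|_2=O(1),
$$

*where $\bar w$ is feasible and has multiplier $(1,\bar y)$.*

**Proof.** Pass to a subsequence along which $\lambda^k/|\lambda^k|\to\lambda$ and $w^k\to\bar w$ in the weak-star topology of $L^\infty$. Then $\bar w$ is feasible. By (5),

$$
\min(w_i^k,w_j^k)^2\,\big|\ell_i^{\lambda^k}-\ell_j^{\lambda^k}\big|\le2 . \tag{10}
$$

Suppose $\ell_i^\lambda(s_0)\ne\ell_j^\lambda(s_0)$, and let $G$ be the set of indices tied with $i$ at $s_0$. Since $|\lambda^k|\to\infty$, (10) shows that $\sum_{n\in G}w_n^k$ approaches the set $\{0,1\}$ uniformly on a connected neighbourhood of $s_0$. By continuity, each such sum is eventually uniformly close to just one of these values. So $\sum_{n\in G}\bar w_n$ is almost everywhere $0$ or almost everywhere $1$ on that neighbourhood. Thus $s_0$ cannot lie in the supports of both $\bar w_i$ and $\bar w_j$, and $\lambda$ is a multiplier for $\bar w$.

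By Assumption 2, $\lambda_0>0$. Therefore $h_k\to\infty$ and $y^k\to\bar y$, with $\bar y$ regular. Apply Lemma 1, take $k$ large, and write $w,h,y,\sigma,p$ for $w^k,h_k,y^k,\sigma^k,p^{y^k}$. Let

$$
U=\{h\delta^y>2q^2\}.
$$

By (10), exactly one component of $w$ is at least $1/q$ at each point of $U$. Call its index the *leading index*. It is locally constant on $U$, and every other component is at most $(2/(h\delta^y))^{1/2}$.

We claim that throughout $U$ the leading index is the one selected by $p$. Cover the compact set $\{\delta^{\bar y}\ge\varepsilon_0/2\}$ by finitely many connected neighbourhoods on which $\delta^{\bar y}>\varepsilon_0/4$. On each of them, $w$ is uniformly close to a constant unit vector. By weak convergence this vector is the value of $\bar w$, and by Lemma 1(iii) it is the value of $p$. The claim therefore holds wherever $\delta^y\ge\varepsilon_0$. It extends to all of $U$ along the paths of Lemma 1(ii), on which both indices are constant.

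It follows that $|w-p|\le C(h\delta^y)^{-1/2}$ on $U$. The same bound is trivial off $U$. By Lemma 1(i), $\int(\delta^y)^{-1/2}\le C$, so $\|w-p\|_1\le Ch^{-1/2}$. Consequently

$$
|F(y)-F(\bar y)|=|A(p-w)|\le Ch^{-1/2}.
$$

Since $DF(\bar y)$ is nonsingular, $|y-\bar y|\le Ch^{-1/2}$. Parts (i) and (iii) of Lemma 1 now give $\|w-\bar w\|_1\le Ch^{-1/2}$.

Finally, the objective values decrease to $\langle c,\bar w\rangle$, so by (1),

$$
\Delta_k\le\langle c,w-\bar w\rangle=\langle\sigma,w\rangle-\langle\sigma,p\rangle+\langle\ell^y,p-\bar w\rangle .
$$

The first term is at most $q/h$, by (5). The integrand of the second has modulus at most $q^2/h$ on $U$, by (5) and the claim. It is bounded on the complement of $U$, which has measure $O(1/h)$. The third term is $O(1/h)$ by Lemma 1(iii). Thus $\|r^k\|_2^2=h_k\Delta_k=O(1)$. □

We can now prove the main result.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. For every $\alpha\in(0,1)$ and every continuous, strictly positive feasible $w^0$, the iterates converge in $L^1$ to the unique optimal solution of CLP. The averages $\sum_{k<l}h_ky^k/\sum_{k<l}h_k$ converge to a maximizer of the dual function*

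$$
D(y)=b^{\mathrm T}y+\int\min_i\ell_i^y .
$$

**Proof.** We first show that the iterates converge. If there are finitely many long steps, Lemma 3 shows that they form a Cauchy sequence.

Otherwise let $\bar w$ be a limit given by Lemma 4, and put $\rho_k=\|w^k-\bar w\|_1$. Suppose $\rho_k\not\to0$. By Lemma 3, the values of $\rho_k$ at the long steps have a positive upper limit, and their consecutive differences tend to zero. Their lower limit is zero. So for every small $\rho>0$, infinitely many long steps satisfy $\rho\le\rho_k\le2\rho$. We can therefore select long steps with $\rho_k\to0$ and $\rho_k^2|\lambda^k|\to\infty$. This contradicts Lemma 4.

Thus in both cases $w^k$ converges in $L^1$ to a feasible $\bar w$. Let $B_i=\{\bar w_i>0\}$, and let $S_i$ be the essential support of $\bar w_i$. We shall find $\bar y$ such that

$$
\ell_j^{\bar y}\ge\ell_i^{\bar y}\quad\text{almost everywhere on } B_i,\quad\text{for all } i,j. \tag{11}
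$$

Define

$$
\Lambda^l=\sum_{k<l,\ k\text{ short}}\lambda^k,\qquad L_l=\sum_{k<l,\ k\text{ long}}h_k,\qquad N_l=|\Lambda^l|+L_l .
$$

By Lemma 2, $N_l\to\infty$. Take any subsequence along which $\Lambda^l/N_l\to\lambda$ and $L_l/N_l\to\kappa$. Then $\lambda_0\ge0$ and $|\lambda|+\kappa=1$. On $B_i$, the function $\psi_i^l/N_l$ tends to zero in measure. Hence so does the negative part of $(\psi_j^l-\psi_i^l)/N_l$.

Suppose first that there are finitely many long steps. Then $|\lambda|=1$, and (7) shows that $(\psi_j^l-\psi_i^l)/N_l\to\ell_j^\lambda-\ell_i^\lambda$ in $L^1$. Hence $\ell_j^\lambda\ge\ell_i^\lambda$ almost everywhere on $B_i$, and by continuity on $S_i$. So $\lambda$ is a multiplier, $\lambda_0>0$, and (11) holds with $\bar y=\lambda'/\lambda_0$.

Now suppose that there are infinitely many long steps. By Lemma 4, $\bar w$ has a multiplier $(1,\bar y)$, which is unique up to scale. Applying that lemma to arbitrary subsequences shows that $y^k\to\bar y$ and $\|r^k\|_2\le C$ along the whole sequence of long steps. Also $\bar w_i=1$ almost everywhere on $B_i$. The formula in Step 1 therefore gives, along long steps,

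$$
\sigma_j^k\to\ell_j^{\bar y}-\ell_i^{\bar y}\quad\text{in } L^1(B_i),\quad\text{for every } j.
$$

Put

$$
\Omega_j^l=\frac1{N_l}\sum_{k<l,\ k\text{ long}}\frac{h_k}{1-r_j^k}.
$$

These functions take values in $[0,1/(1-\alpha)]$, so we may assume that they have weak-star limits $\Omega_j$. By (6) and (7),

$$
\frac{\psi_j^l-\psi_i^l}{N_l}=\ell_j^\lambda-\ell_i^\lambda+\Omega_j^l\,(\ell_j^{\bar y}-\ell_i^{\bar y})+o(1)\quad\text{in } L^1(B_i).
$$

Apart from the $o(1)$ term, the right side is uniformly bounded, and its negative part tends to zero in measure. Passing to the weak limit gives

$$
\ell_j^\lambda-\ell_i^\lambda+\Omega_j\,(\ell_j^{\bar y}-\ell_i^{\bar y})\ge0\quad\text{almost everywhere on } B_i. \tag{12}
$$

Approach a point of $S_i\cap S_j$ through points of $B_i$ at which (12) holds. The last term tends to zero, so $\ell_j^\lambda\ge\ell_i^\lambda$ at the limit point. Interchanging $i$ and $j$ gives equality. Thus $\lambda$ is zero or a multiplier for $\bar w$, and in either case $\lambda=\lambda_0(1,\bar y)$. Now (12) reads

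$$
(\lambda_0+\Omega_j)(\ell_j^{\bar y}-\ell_i^{\bar y})\ge0 .
$$

If $\lambda_0>0$, this proves (11). If $\lambda_0=0$, then $\kappa=1$. For any set $B$ of positive measure and any long step, the Cauchy–Schwarz inequality gives

$$
\int_B\frac1{1-r_j^k}\ge\frac{(\operatorname{meas}B)^2}{1+\|r^k\|_2}\ge\frac{(\operatorname{meas}B)^2}{C}.
$$

Hence $\int_B\Omega_j>0$ for every such $B$. So $\Omega_j>0$ almost everywhere, and again (11) follows.

For any feasible $v$ and any $y$, we have $\langle c,v\rangle=b^{\mathrm T}y+\langle\ell^y,v\rangle\ge D(y)$. By (11), equality holds at $(\bar w,\bar y)$, so both are optimal. By Assumption 1, the minimum of the $\ell_i^{\bar y}$ is attained at a single index almost everywhere, so $\bar w$ is the only optimal solution.

Lastly, $(1,\bar y)$ is the multiplier of $\bar w$, so it does not depend on the subsequence. We have shown that every limit point of $N_l^{-1}\sum_{k<l}\lambda^k$ has the form $(\lambda_0+\kappa)(1,\bar y)$ with $\lambda_0+\kappa>0$. This gives the convergence of the averages. □

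The theorem bears on the discretizations studied in [8]. Let $\mu_N$ be quadrature rules on $S$ with positive weights that converge on continuous functions, such as Simpson's Rule on finer and finer meshes. Replace every integral in CLP and in the algorithm by $\mu_N$. Replace $b$ by $b_N=\int\sum_ia_iw_i^0\,d\mu_N$, so that $w^0$ remains feasible.

**Corollary 1.** *Under the hypotheses of Theorem 1, for every $\varepsilon>0$ there is a $k$ such that, for all sufficiently large $N$, $k$ iterations solve the discretized problem to within $\varepsilon$ of its optimal value.*

**Proof.** Extend the discrete iterates to $S$ by the formulas of Steps 1–3, taking the maximum in Step 2 over the nodes. For fixed $k$ they converge uniformly to $w^k$ as $N\to\infty$. This follows by induction, because the normal equations converge to a nonsingular system and the nodes become dense. By weak duality, the discrete optimal value is at least $b_N^{\mathrm T}\bar y+\int\min_i\ell_i^{\bar y}\,d\mu_N$, which tends to $D(\bar y)$. It suffices to choose $k$ with $\langle c,w^k\rangle<D(\bar y)+\varepsilon$. □

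These results give no rate of convergence for CLP. We also do not know whether Assumption 2 can be dropped when $\alpha\le2/3$, as nondegeneracy can in finite dimensions [14].
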